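# What the long-run cumulants of the occupation time reveal about a finite buffer queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost if only the long-run cumulants are kept of the time that a finite buffer queue spends below a target level. The level lies strictly inside the buffer, and the drain rate is normalized to one. Among fluid queues with exponential OFF-times, phase-type ON-times and a constant ON rate, nothing is lost: the cumulants determine the OFF-time and ON-time distributions, the ON rate, the target level and the buffer size. If we also admit queues whose phases have pairwise distinct rates, and whose ON periods can start in the slowest phase, the cumulants still determine the law of the occupation time over every finite horizon. With at most $n$ phases, a finite number of cumulants suffices, and this number depends only on $n$. Among M/G/1 queues with a finite workload capacity $K$ and an absolutely continuous service distribution $F$ with $0<F(K)<1$, the cumulants determine the arrival rate, the target level, $K$, and $F$ on $[0,K]$.

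## 1 Introduction

Service levels are agreed over finite periods, while the performance measures that are easiest to handle are long-run quantities. For a workload process $Q(\cdot)$ with capacity $K$ and a target level $\tau\in(0,K)$, the service level up to time $t$ is described by the *occupation time*
$$\alpha(t)=\int_0^t 1_{\{Q(s)\le\tau\}}\,ds .$$
Starreveld, Bekker and Mandjes [13] point out that the stationary mean says little about $\alpha(t)$. They compute its double transform for a fluid queue with phase-type ON-times, and for the corresponding M/G/1 queue. Their central object is the joint transform $L(p,q)=\mathbb E e^{-pD-qU}$ of a sojourn $D$ below $\tau$ and the following sojourn $U$ above it.

The stationary mean is the first of a sequence of long-run quantities. The *long-run cumulants* $\kappa_1,\kappa_2,\dots$ are defined, for small $\theta$, by
$$\Lambda(\theta)=\lim_{t\to\infty}\frac1t\log\mathbb E e^{\theta\alpha(t)}=\sum_{m\ge1}\kappa_m\frac{\theta^m}{m!}. \tag{1.1}$$
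Does this sequence determine the law of $\alpha(t)$ for finite $t$? Does it determine the queue? It describes only a small arc of the curve $L=1$, so one might expect much to be lost. For general alternating renewal processes this is so. Replacing $(D,U)$ by the sum of two independent copies changes the law of $\alpha(t)$, but it turns $L$ into $L^2$ and so leaves $\Lambda$ unchanged.

The forward problem is well developed. Limit theorems for $\alpha(t)$ are in [12], exit problems with level-dependent discounting are solved in [6], and the transient workload of finite-capacity queues is treated in [7]. Inverse problems for queues are surveyed in [1]. They commonly use richer observations, such as samples of the workload [10].

The closest work we know concerns finite state spaces. Inverse counting statistics [3, 14] recovers, apart from exceptional cases, the characteristic polynomial of a tilted generator from finitely many long-run cumulants of a count. The generator itself need not be unique. Pemmasani [8] shows that the joint rate function of the occupation times of *all* states of a finite irreducible chain determines exactly the principal minors of its generator. In both cases one eigenvalue branch pins down a polynomial. On an interval, kernels of integro-differential operators have been recovered from complete spectra [4, 15]. In our problem the state space is a continuum of unknown size, a single set is observed, and only the germ of the principal eigenvalue is given.

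We prove three results, each for unit drain rate and each within the stated class of queues.

* For fluid queues with exponential OFF-times and phase-type ON-times that satisfy Assumption F below, the cumulants determine $L$. Every queue with a constant ON rate satisfies this assumption, and among those the cumulants determine the queue (Theorem 3.1).
* For finite buffer M/G/1 queues with an absolutely continuous service distribution $F$ such that $0<F(K)<1$, they determine the arrival rate, $\tau$, $K$, and $F$ on $[0,K]$ (Theorem 3.2).
* For fluid queues with at most $n$ ON phases, the first $N(n)$ cumulants determine all the others (Theorem 4.1).

We adapt the finite-state idea that one branch determines the whole characteristic function. Here that function is transcendental. We follow the known arc to infinity and show that its complex continuation contains all but finitely many of the zeros of $1-L$ on suitable lines. This determines $1-L$ up to a factor that is rational in one variable. The structure of the queue then forces that factor to be trivial.

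Section 2 contains the models and the tools. Section 3 proves the two identification theorems. Section 4 deals with finitely many cumulants.

## 2 Model description and preliminaries

Throughout, $a=\tau>0$ and $b=K-\tau>0$. Work drains at unit rate, which fixes the unit of work, and work that does not fit in the buffer is lost. We take $Q(0)=\tau$. When two queues are compared, the quantities of the second carry a tilde. No parameter is assumed to be shared.

### 2.1 The two models

**The fluid queue.** As in [13], an irreducible Markov chain $\mathcal J(\cdot)$ on $\{1,\dots,n+1\}$, started in state 1, has generator
$$\mathcal Q=\begin{pmatrix}-\lambda&\lambda\boldsymbol\alpha_0\\ \mathbf t&\mathbf T\end{pmatrix},\qquad \mathbf t=-\mathbf T\mathbf 1 ,$$
where $\boldsymbol\alpha_0$ is a probability row vector. In the OFF state 1 the workload changes at rate $r_1=-1$. In an ON phase $i\ge2$ it changes at rate $r_i>0$. It is reflected at $0$ and $K$. The ON-time $B$ has transform $\hat B(s)=\boldsymbol\alpha_0(sI-\mathbf T)^{-1}\mathbf t$.

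> **Assumption F.** (F1) With positive probability, an ON period starts in a phase whose rate is $r_{\min}=\min_{i\ge2}r_i$. (F2) The rates $r_2,\dots,r_{n+1}$ are either all equal or pairwise distinct.

This holds for every phase-type ON-time when the ON rate is constant. It also holds on an open dense set of parameters of the general model.

**The finite buffer queue.** Jobs arrive according to a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $B$, with distribution function $F$, tail $\bar F$ and transform $\hat B$. A job of size $B$ raises the workload from $x$ to $\min(x+B,K)$.

> **Assumption M.** $F$ has a density $f$, and $0<F(K)<1$.

### 2.2 Preliminaries

**Cycles and cumulants.** In both models the downcrossings of $\tau$ are regeneration points. The law of $(D,U)$ therefore determines that of $\alpha(t)$ for all $t$; see [12, Thm. 3.1]. The cycle length $D+U$ is non-lattice and has an exponentially bounded tail. Near the origin, the equation
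$$L(\Lambda-\theta,\Lambda)=1 \tag{2.1}$$
thus has a unique analytic solution $\Lambda(\theta)$.

For small real $\theta$, the function $e^{-\Lambda t}\mathbb Ee^{\theta\alpha(t)}$ solves a proper renewal equation with kernel $\mathbb E[e^{\theta D-\Lambda t};D+U\in dt]$. By the key renewal theorem it has a finite positive limit. This gives (1.1); compare [12, Thm. 3.3]. Consequently, *two queues have the same long-run cumulants if and only if the curves $L=1$ and $\tilde L=1$ coincide near the origin.*

**Two lemmas.** The first will locate the asymptote of this curve.

**Lemma 2.1.** *Let $G:[0,\infty)\to(0,1]$ be nonincreasing and bounded by a decaying exponential, with $G(t+s)\ge cG(t)G(s)$ for some $c>0$. Let $X\ge0$ be a random variable such that, for some $t_0\ge 0$, the function $\mathbb P(X>t+t_0)$ lies between two positive multiples of $G(t)$. Suppose that $\mathbb Ee^{-xX}$ extends meromorphically to $\mathbb C$. Then its abscissa of convergence is $x_*=\lim_{t\to\infty} t^{-1}\log G(t)\in(-\infty,0)$, and $x_*$ is a simple pole with positive residue.*

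*Proof.* Fekete's lemma, applied to $\log(cG)$, shows that the limit exists, exceeds $-\infty$, and satisfies $cG(t)\le e^{x_*t}$. So $x_*$ is the abscissa, and $\mathbb Ee^{-xX}=O(1/(x-x_*))$ as $x\downarrow x_*$. The transform of a positive measure is singular at its abscissa (Landau's theorem). Hence $x_*$ is a pole of order exactly one. ∎

The second lemma turns one shared branch of zeros into a global statement. By the *three rays* we mean $\arg x=0$ and $\arg x=\pm2\pi/3$.

**Lemma 2.2.** *Let $V$ be an open disc, and let $\Omega\subset\mathbb C$ be a connected open set containing all large positive reals. Let $\Delta$ and $\tilde\Delta$ be holomorphic on $\mathbb C\times V$ and of exponential type in the first variable. Suppose that, for $x\in\Omega$, each of $\Delta(x,\cdot)$ and $\tilde\Delta(x,\cdot)$ has exactly one zero in $V$, counted with multiplicity. Suppose also that these two zeros coincide for all large real $x$. Let $y\in V$ be such that*

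(a) *$\tilde\Delta(\cdot,y)\not\equiv0$ has finitely many zeros outside $\Omega$, and*

(b) *$\Delta(x,y)/\tilde\Delta(x,y)$ stays bounded as $x\to\infty$ along the three rays.*

*Then $\Delta(\cdot,y)/\tilde\Delta(\cdot,y)$ is a rational function.*

*Proof.* The two zeros are holomorphic functions of $x\in\Omega$, so they agree throughout $\Omega$. Call the common zero $\pi(x)$. On $\Omega\times V$, each of $\Delta$ and $\tilde\Delta$ equals $y-\pi(x)$ times a zero-free holomorphic function. Their quotient therefore has no poles in $\Omega$, and by (a) it has finitely many poles in all.

Multiply the quotient by a polynomial to make it entire. The result is an entire quotient of functions of order at most one, so it has order at most one. By (b) and the Phragmén–Lindelöf principle in the three sectors of opening $2\pi/3$, it is polynomially bounded. It is therefore a polynomial. ∎

**Three classical facts.** The degree of a rational function is the larger of the degrees of its reduced numerator and denominator.

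* **(E)** If $g_1,\dots,g_m$ are branches of algebraic functions, no two of which differ by a constant, then $e^{g_1},\dots,e^{g_m}$ are linearly independent over the algebraic functions. (Differentiating a shortest relation would make some $e^{g_j-g_k}$ algebraic. But $g_j-g_k$ has a pole on its compact Riemann surface.)
* **(R)** A continuous pointwise limit, on an interval, of rational functions of degree at most $d$ is rational of degree at most $d$. (Normalize the coefficients and pass to a subsequence.)
* **(T)** If the Laplace transform of a function $g$ converges absolutely for large $z$ and is $O(z^ke^{-hz})$ as real $z\to\infty$, then $g=0$ almost everywhere on $[0,h]$. See [11, Appendix 2].

## 3 Results

### 3.1 The fluid queue

**Theorem 3.1.** *Let two fluid queues satisfy Assumption F and have the same long-run cumulants. Their numbers of phases may differ.*

(i) *We have $L=\tilde L$. In particular, $\alpha(t)$ and $\tilde\alpha(t)$ have the same law for every $t\ge0$.*

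(ii) *If the queues have constant ON rates $r$ and $\tilde r$, then $(\lambda,r,\tau,K)=(\tilde\lambda,\tilde r,\tilde\tau,\tilde K)$, and their ON-times have the same distribution.*

Thus a single arc of the curve $L=1$ fixes the laws of $D$ and $U$ as well as their dependence. Condition (F1) is used to capture the zeros of $1-L$, and (F2) to remove the rational factor.

*Proof.* ∘ **Step 1: the joint transform.** As in [13], we condition on the phase at the upcrossing. This gives $L(p,q)=\sum_{i\ge2}z_i(p)w_i(q)$, where
$$z_i(p)=\mathbb E[e^{-pD};\mathcal J(D)=i],\qquad w_i(q)=\mathbb E[e^{-qU}\mid \mathcal J(D)=i].$$
Let $w$ be the column vector $(1,w_2,\dots,w_{n+1})$. Put $\mathbf R=\operatorname{diag}(r_1,\dots,r_{n+1})$ and
$$\mathbf N(p)=\mathbf R^{-1}(\mathcal Q-pI),\qquad \eta(p)=e^{-(p+\lambda)a}\,e_1^{\mathsf T}\mathbf N(p)e^{a\mathbf N(p)},\qquad u(q)=e^{b\mathbf N(q)}\begin{pmatrix}1\\ (qI-\mathbf T)^{-1}\mathbf t\end{pmatrix}.$$

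Suppose that a vector function $g$ satisfies $g'=-\mathbf N(p)g$ on an interval. Then $e^{-pt}g_{\mathcal J(t)}(Q(t))$ is a martingale until $Q$ leaves the interval, provided that the boundary conditions hold. These are $g_1'(0)=0$ if the interval contains $0$, and $g_i'(K)=0$ for $i\ge2$ if it contains $K$.

Let $p,q\ge0$. Optional stopping with discount rate $q$ and $g(x)=e^{(a-x)\mathbf N(q)}u(q)$ on $[\tau,K]$ gives $u=u_1w$. Next take $g(x)=e^{(a-x)\mathbf N(p)}c$ on $[0,\tau]$. This gives $c_1=\sum_{i\ge 2}z_ic_i$ whenever $\eta(p)c=0$, so $\eta=\eta_1\cdot(1,-z_2,\dots,-z_{n+1})$. Since $u$ and $\eta$ are nonzero vectors, $u_1$ and $\eta_1$ are nonzero. Hence $w=u/u_1$ extends meromorphically to $\mathbb C$, and
$$\eta(p)w(q)=\eta_1(p)\,\big(1-L(p,q)\big). \tag{3.1}$$

∘ **Step 2: following the curve.** Let $G(t)$ be the probability that the workload, started at $K$ in the OFF state, does not reach $\tau$ by time $t+b$. On this event the source is ON at some time in $[t,t+b]$. From any ON state above $\tau$, the ON period ends with a full buffer with probability at least some $c>0$. So $G(t+s)\ge cG(t)G(s)$.

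The same observation gives $\mathbb P(U>t+b\mid\mathcal J(D)=i)\ge cG(t)$. A reverse inequality, with another constant, also holds. Indeed, from $K$ the chain visits phase $i$ before $\tau$ is reached with positive probability, and the workload is monotone in its initial level. By Lemma 2.1, all $w_i$ with $i\ge2$ have the same abscissa $q_*<0$, which is a simple pole with positive residue.

For each $p\ge0$ there is therefore a unique $\pi(p)\in(q_*,0]$ with $L(p,\pi(p))=1$. The function $\pi$ is real-analytic. It tends to $q_*$ as $p\to\infty$, because $L(p,q)\to0$ for each fixed $q>q_*$. By hypothesis $\pi=\tilde\pi$ near $0$. Hence $\pi=\tilde\pi$ on $[0,\infty)$, and $q_*=\tilde q_*$.

∘ **Step 3: $\eta$ in the complex plane.** Put $\mathbf A=\mathbf N(0)-\lambda I$ and $\mathbf H=I+\mathbf R^{-1}$. The matrix $\mathbf H$ is diagonal, with entries $0$ and $1+1/r_i$ for $i\ge2$. Put also
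$$\mathbf M(x)=e^{x(\mathbf A-p\mathbf H)},\qquad \ell=a(1+1/r_{\min}).$$
Let $\hat\alpha=(0,\boldsymbol\alpha_0)$. Define the row vector $\gamma$ by $\gamma_1=0$ and $\gamma_i=\hat\alpha_ir_i/(1+r_i)$ for $i\geq 2$, so that $\gamma\mathbf H=\hat\alpha$. Then
$$\eta=\big((p+\lambda)e_1^{\mathsf T}-\lambda\hat\alpha\big)\mathbf M(a),\qquad e_1^{\mathsf T}\mathbf M'=-\lambda\hat\alpha\mathbf M,\qquad p\hat\alpha\mathbf M=\gamma(\mathbf A\mathbf M-\mathbf M').$$
Integrating the last two identities over $[0,a]$ and substituting in the first, we obtain
$$\eta(p)=(p+\lambda)e_1^{\mathsf T}-\lambda\gamma-\lambda(\hat\alpha-\gamma)\mathbf M(a)-\lambda(\gamma\mathbf A+\lambda\hat\alpha)\int_0^a\mathbf M(x)\,dx. \tag{3.2}$$

We use the perturbation series
$$\mathbf M(x)=\sum_{k\ge0}\int_{s_0+\dots+s_k=x,\ s_j\ge0}e^{-ps_0\mathbf H}\mathbf A\,e^{-ps_1\mathbf H}\cdots\mathbf A\,e^{-ps_k\mathbf H}\,ds_1\cdots ds_k .$$
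It gives $\|\mathbf M(x)\|\le e^{x\|\mathbf A\|}\max(1,|e^{-p\ell x/a}|)$. By dominated convergence, $\mathbf M(x)\to e_1e_1^{\mathsf T}$ as $p\to+\infty$, for $x>0$. In the same way, $e^{p\ell}\mathbf M(a)\to\Pi e^{a\Pi\mathbf A\Pi}$ as $\operatorname{Re}p\to-\infty$, uniformly in $\operatorname{Im}p$. Here $\Pi$ is the coordinate projection on the phases of rate $r_{\min}$. So (3.2) yields
$$\eta(p)=pe_1^{\mathsf T}+O(1+|e^{-p\ell}|)\quad\text{on }\mathbb C, \tag{3.3}$$
$$\eta(p)=pe_1^{\mathsf T}-e^{-p\ell}(\beta+o(1))\quad\text{uniformly as }\operatorname{Re}p\to-\infty, \tag{3.4}$$
$$\lim_{p\to+\infty}pL(p,0)=\lambda\gamma\mathbf 1, \tag{3.5}$$
where $\beta=\lambda(\hat\alpha-\gamma)\Pi e^{a\Pi\mathbf A\Pi}$. The off-diagonal entries of $\Pi\mathbf A\Pi$ are nonnegative, so $\beta\ge0$. By (F1), $\beta\ne0$.

∘ **Step 4: a rational quotient.** By symmetry we may assume that $\ell\le\tilde\ell$. Put $\omega(q)=(q-q_*)w(q)$ and $\Delta(p,q)=\eta(p)\omega(q)$. By Step 2, $\beta\omega(q_*)>0$. Choose a disc $V$ centred at $q_*$ such that, near its closure, $\omega$ and $\tilde\omega$ are holomorphic and $\beta\omega$ and $\tilde\beta\tilde\omega$ have no zeros. For small $\delta>0$ let
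$$\Omega=\{p:\ |p|>1/\delta,\ |e^{-p\tilde\ell}|<\delta|p|\}.$$
Each circle about $0$ of radius greater than $1/\delta$ meets $\Omega$ in an arc through the positive axis. So $\Omega$ is connected.

By (3.3), both $\Delta/p$ and $\tilde\Delta/p$ equal $q-q_*+O(\delta)$ on $\Omega\times\bar V$. By Rouché's theorem each has exactly one zero in $V$, once $\delta$ is small. For large real $p$ that zero is $\pi(p)$ in both cases.

If $p\to\infty$ outside $\Omega$, then $\operatorname{Re}p\to-\infty$, and (3.4) gives
$$|e^{p\tilde\ell}\tilde\Delta(p,q)|\ge|\tilde\beta\tilde\omega(q)|-|q-q_*|/\delta-o(1).$$
Condition (a) of Lemma 2.2 therefore holds for all $q$ in a short interval $I_0=(q_*,q_*+\varepsilon)$. For such $q$, the quotient $\Delta/\tilde\Delta$ tends to $1$ on the positive ray. On the other two rays it is asymptotic to $e^{p(\tilde\ell-\ell)}\beta\omega(q)/\tilde\beta\tilde\omega(q)$, which is bounded. The lemma gives
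$$\eta(p)w(q)=\sigma_q(p)\,\tilde\eta(p)\tilde w(q),\qquad q\in I_0, \tag{3.6}$$
with $\sigma_q$ rational and $\sigma_q(\infty)=1$.

A rational function has the same limit along every ray. Hence $\ell=\tilde\ell$, and $\beta w=\tilde\beta\tilde w$ on $I_0$. Continuing analytically to $q=0$, where $w=\mathbf 1$, we get
$$\ell=\tilde\ell,\qquad\beta\mathbf 1=\tilde\beta\mathbf 1. \tag{3.7}$$

∘ **Step 5: the quotient does not depend on $q$.** We first arrange that no two eigenvalue branches $\rho_j(p)$ of $\mathbf N(p)$ differ by a constant, zero included. For pairwise distinct rates this is automatic, since $\rho_j(p)/p\to-1/r_j$.

For a constant rate $r$, expand the exponentials in block form. This shows that $\eta u$, $\eta_1$ and $u_1$ depend on $(\boldsymbol\alpha_0,\mathbf T,\mathbf t)$ only through the numbers $\boldsymbol\alpha_0\mathbf T^k\mathbf t$. In (3.1) and (3.6) we may thus replace the triple by a minimal matrix realization of $\hat B$, which need not be of phase type. Then $\hat B=P_1/P_2$, with $P_1$ coprime to $P_2(s)=\det(sI-\mathbf T)$. Up to a constant factor,
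$$\det(zI-\mathbf N(p))=(z-p-\lambda)P_2(s)+\lambda P_1(s),\qquad s=rz+p. \tag{3.8}$$
In the coordinates $(s,z-p)$ this polynomial has degree one in $z-p$, with coprime coefficients. It is therefore irreducible, and its root branches are distinct. If two of them differed by a constant $c\neq0$, irreducibility would make the polynomial invariant under $z\mapsto z+c$. That is impossible.

Now let $c(p)$ be a vector of rational functions with $\eta(p)c(p)\equiv0$. Let $\mathbf P_j(p)$ be the spectral projections of $\mathbf N(p)$. Then
$$\sum_j e^{a\rho_j(p)}\rho_j(p)\,e_1^{\mathsf T}\mathbf P_j(p)c(p)\equiv0 .$$
By (E) every term vanishes. No $\rho_j$ is identically zero, so $c_1=\sum_je_1^{\mathsf T}\mathbf P_jc\equiv0$. In other words, $\eta_1$ is not a $\mathbb C(p)$-linear combination of the other entries of $\eta$.

There is thus a $\mathbb C(p)$-linear functional $\chi$, on the span of the entries of $\eta$ and $\tilde\eta$, with $\chi(\eta_1)=1$ and $\chi(\eta_i)=0$ for $i\ge2$. Applying it to (3.6), and using $w_1=1$, gives
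$$1/\sigma_q=\sum_i\tilde w_i(q)\,\chi(\tilde\eta_i).$$
So the zeros of $\sigma_q$ lie in a fixed finite set and have bounded multiplicities. Exchanging the queues gives the same for its poles. Since $\sigma_q(\infty)=1$, there are only finitely many possibilities for $\sigma_q$.

One of them, say $\sigma$, occurs for uncountably many $q$. By (3.1) and the identity theorem,
$$\eta_1(p)(1-L(p,q))=\sigma(p)\tilde\eta_1(p)(1-\tilde L(p,q))\quad\text{for all }q>q_* .$$
Letting $q\to\infty$ gives
$$\eta_1=\sigma\tilde\eta_1, \tag{3.9}$$
and hence $L=\tilde L$. This proves (i).

∘ **Step 6: the parameters.** Let both ON rates be constant. By (3.5) and (3.7), the queues share
$$\mu=\frac{\lambda r}{1+r},\qquad \ell=\frac{a(1+r)}{r},\qquad\text{and hence}\qquad\lambda a=\mu\ell .$$

As $p\to+\infty$, one eigenvalue satisfies $\rho_1\sim p$, with $\mathbf P_1\to e_1e_1^{\mathsf T}$. The others are asymptotic to $-p/r$. Put $s(p)=r\rho_1(p)+p$. By (3.8),
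$$a(\rho_1-p-\lambda)=-\lambda a\hat B(s(p))\to0 .$$
This is the only bounded exponent in
$$\eta_1=\sum_j\rho_j\,(\mathbf P_j)_{11}\,e^{a(\rho_j-p-\lambda)},$$
and its coefficient is nonzero. By (3.9) and (E), it differs from its counterpart for the second queue by a constant. That constant is zero, since both exponents tend to zero. Thus $\hat B(s(p))$ is the same for both queues. So is
$$\frac{s(p)}{1+r}=p+\mu\big(1-\hat B(s(p))\big).$$
It follows that $(1+r)B$ and $(1+\tilde r)\tilde B$ have the same transform on a half-line, and hence the same law.

For a constant rate, the definition of $\beta$ gives
$$\beta\mathbf 1=\frac{\lambda e^{-\lambda a}}{1+r}\,\mathbb P(B>a/r)=\frac{\mu e^{-\mu\ell}}{r}\,\mathbb P\big((1+r)B>\ell\big).$$
By (3.7), $r=\tilde r$. Then $\lambda$, $a$ and the law of $B$ agree as well.

Finally, with these fixed, $\mathbb EU$ is strictly increasing in $K$. Under the same input, a larger buffer never shortens $U$. It lengthens $U$ whenever the upcrossing ON period fills both buffers and the next OFF period is long. So $K=\tilde K$. ∎

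### 3.2 The finite buffer queue

**Theorem 3.2.** *Two finite buffer M/G/1 queues satisfying Assumption M have the same long-run cumulants if and only if $(\lambda,\tau,K)=(\tilde\lambda,\tilde\tau,\tilde K)$ and $F=\tilde F$ on $[0,K]$.*

Jobs larger than $K$ all have the same effect. This proves the "if" part and shows that nothing more can be recovered. The condition $F(K)>0$ cannot be dropped: otherwise $D$ is exponential and $U=b$, whatever the value of $\tau$.

There is now no finite-dimensional structure, and we use scale functions. Let $\phi(z)=z-\lambda+\lambda\hat B(z)$, with right inverse $\Phi$. As $q\to\infty$, we have $\Phi(q)=q+\lambda+o(1)$, $\Phi'(q)\to1$ and $\Phi''(q)=O(1)$. The scale functions $W^{(q)}$ and $Z^{(q)}$ solve
$$g'(x)=(q+\lambda)g(x)-\lambda\,\mathbb E\,g(x-B),\qquad x>0,\qquad g(0)=1, \tag{3.10}$$
with $W^{(q)}=0$ and $Z^{(q)}=1$ on $(-\infty,0)$. They are entire and of exponential type in $q$. On $(0,\infty)$ we have $Z^{(q)\prime}=qW^{(q)}$, and this function is $C^1$ because $F$ is continuous. We use the following known identities; see [5, Ch. 8] and [9].

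* **(S1)** For $0<y\le b$, the passage time from $\tau+y$ to $\tau$ has transform $Z^{(q)}(b-y)/Z^{(q)}(b)$.
* **(S2)** On $[0,a]$ we have $\mathbb E\int_0^De^{-pt}1_{\{Q(t)\in dx\}}dt=W^{(p)}(dx)/W^{(p)\prime}(a)$, where $W^{(p)}(dx)$ has a unit atom at $0$. If the lower barrier is removed, the corresponding density at depth $x$ below $\tau$ is $e^{-\Phi(p)x}$.
* **(S3)** For $q>0$ and real $x$, we have $0\le\Phi'(q)e^{\Phi(q)x}-W^{(q)}(x)\le\Phi'(q)$ and $0\le Z^{(q)}(x)-qW^{(q)}(x)/\Phi(q)\le1$.

Steps 3 and 4 below convert exponentially small differences into agreement on an interval. This device is borrowed from Simon's local Borg–Marchenko theorem [11].

*Proof of Theorem 3.2.* Assume that the cumulants agree.

∘ **Step 1: following the curve.** Let $\nu_p(dy)=\mathbb E[e^{-pD};Q(D)-\tau\in dy]$. By (S1),
$$\Gamma(p,q):=Z^{(q)}(b)\big(1-L(p,q)\big)=Z^{(q)}(b)-\int_{(0,b]} Z^{(q)}(b-y)\,\nu_p(dy).$$
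By (S2) and the compensation formula, $\nu_p$ has a density on $(0,b)$ and an atom at $b$. They are, respectively,
$$\frac{\lambda}{W^{(p)\prime}(a)}\int_{[0,a]}f(a-x+y)\,W^{(p)}(dx)\qquad\text{and}\qquad\frac{\lambda}{W^{(p)\prime}(a)}\int_{[0,a]}\bar F(K-x)\,W^{(p)}(dx).$$
So $p\mapsto\nu_p$ is meromorphic on $\mathbb C$ in the total variation norm.

Let $G(t)$ be the probability that an initially empty queue does not exceed $\tau$ by time $t$. A gap of length $a$ in the arrivals empties the queue from any level in $[0,\tau]$. Hence
$$G(t+s)\ge e^{-\lambda a}G(t)G(s),\qquad e^{-\lambda a}G(t)\le\mathbb P(D>t)\le G(t).$$
By Lemma 2.1, $\mathbb Ee^{-pD}$ has a simple pole at its abscissa $p_*<0$. For real $p>p_*$ we have $\|\nu_p\|=\mathbb Ee^{-pD}$ and $\nu_p(\{b\})\ge\bar F(K)\,\mathbb Ee^{-pD}$. Therefore
$$(p-p_*)\nu_p=c(p)\delta_b+g_p(y)\,dy$$
is holomorphic near $p_*$, with $g_p\in L^1(0,b)$ and $c(p_*)>0$.

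We now argue as in the fluid case, with $p$ and $q$ interchanged. For $q\ge0$ there is a unique $\pi(q)\in(p_*,0]$ with $L(\pi(q),q)=1$. It is real-analytic, and it tends to $p_*$ as $q\to\infty$. So $\pi=\tilde\pi$ and $p_*=\tilde p_*$.

∘ **Step 2: a rational quotient.** Put $s=q+\lambda$, $\zeta(x)=e^{-sx}Z^{(q)}(x)$ and $k_s(x)=\int_0^xe^{-sv}f(v)\,dv$. Integrating (3.10) gives
$$\zeta(x)=1-\lambda\int_0^xe^{-sv}\bar F(v)\,dv-\lambda\int_0^xk_s(x-y)\zeta(y)\,dy .$$
Let $|q|\to\infty$ in any half-plane $\operatorname{Re}q\ge-C$. By the Riemann–Lebesgue lemma, $k_s$ and the first integral tend to zero uniformly on $[0,b]$. Hence $\zeta\to1$ uniformly on $[0,b]$.

Equation (3.10) can also be written as
$$Z^{(q)}(x)=e^{sx}-\lambda\int_0^xe^{s(x-y)}\,\mathbb EZ^{(q)}(y-B)\,dy .$$
It follows that $Z^{(q)}(x)=e^{sx}+O(1/|\operatorname{Re}q|)$ as $\operatorname{Re}q\to-\infty$, uniformly on $[0,b]$.

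Put $\Delta=(p-p_*)\Gamma$. Uniformly for $p$ in a small closed disc $\bar V$ centred at $p_*$, we obtain
$$e^{-sb}\Delta=p-p_*-c(p)e^{-sb}+o(1)\qquad(|q|\to\infty,\ \operatorname{Re}q\ge-C), \tag{3.11}$$
$$\Delta=-c(p)+o(1)\qquad(\operatorname{Re}q\to-\infty). \tag{3.12}$$

By symmetry we may assume that $b\le\tilde b$. We apply Lemma 2.2 with $x=q$, $y=p$ and $\Omega=\{\operatorname{Re}q>C_0\}$. For large $C_0$, the hypothesis on the zeros in $V$ follows from (3.11), Rouché's theorem and Step 1. Take $p>p_*$ so close to $p_*$ that $c(p)\neq0$ and
$$|p-p_*|<|\tilde c(p)|e^{-(C_0+\tilde\lambda)\tilde b}.$$
Then (3.11) and (3.12) give conditions (a) and (b), so $\Gamma(p,\cdot)/\tilde\Gamma(p,\cdot)$ is rational. By (3.12) its limit at infinity is nonzero. By (3.11) this forces $b=\tilde b$.

Some bound $d_0$ on the degree holds for uncountably many $p$. Consider the Wronskian in $q$ of the functions $q^j\Gamma$ and $q^j\tilde\Gamma$, for $0\le j\le d_0$. It vanishes for these $p$, and it is holomorphic in $\operatorname{Re}p>p_*$. So it vanishes identically, and the quotient is rational of degree at most $d_0$ for *every* $p>0$. Letting $p\to\infty$ and using (R), we find that $Z^{(q)}(b)/\tilde Z^{(q)}(b)$ is rational of degree at most $d_0$. Consequently
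$$\sigma_p(q)=\frac{1-L(p,q)}{1-\tilde L(p,q)}$$
is rational in $q$, of degree at most $d=2d_0$, for all $p>0$.

∘ **Step 3: $\lambda=\tilde\lambda$, and $F=\tilde F$ on $[0,b]$.** The lower barrier has no effect before time $a$. Removing it therefore changes $L(p,q)$ by at most $e^{-ap}$, for $p,q\ge0$. Without it, (S1) and (S2) express $Z^{(q)}(b)L(p,q)$ as
$$\int_0^\infty e^{-\Phi(p)x}\,\lambda\,\mathbb E[Z^{(q)}(b+x-B);B>x]\,dx .$$
Put $J_q(z)=\int_0^\infty e^{-zx}Z^{(q)}(b+x)\,dx$. By (3.10) and $\phi(\Phi(p))=p$, the last integral equals $Z^{(q)}(b)-(p-q)J_q(\Phi(p))$ for $p>q$. Thus
$$1-L(p,q)=(p-q)\,\frac{J_q(\Phi(p))}{Z^{(q)}(b)}+O(e^{-ap}). \tag{3.13}$$

Let $m_1(q)=Z^{(q)\prime}(b)/Z^{(q)}(b)$ and $m_2(q)=Z^{(q)\prime\prime}(b)/Z^{(q)}(b)$. Fix $q>0$ and let $p\to\infty$. Two integrations by parts in (3.13) give
$$\frac{\Phi(p)}{p-q}\big(1-L(p,q)\big)=1+\frac{m_1}{p}+\frac{m_2-\lambda m_1}{p^2}+o(p^{-2}).$$
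Dividing by the same expression for the second queue, we get
$$\frac{\Phi(p)}{\tilde\Phi(p)}\sigma_p(q)=1+\frac{m_1-\tilde m_1}{p}+\frac{(m_2-\lambda m_1)-(\tilde m_2-\tilde\lambda\tilde m_1)-\tilde m_1(m_1-\tilde m_1)}{p^2}+o(p^{-2}).$$
By (R), applied twice, both coefficients are rational in $q$. So are
$$R_1=(m_1-\lambda)-(\tilde m_1-\tilde\lambda),$$
$$R_2=(2m_2-m_1^2-2\lambda m_1+\lambda^2)-(2\tilde m_2-\tilde m_1^2-2\tilde\lambda\tilde m_1+\tilde\lambda^2).$$

As $q\to+\infty$, (S3) and (3.10) give
$$Z^{(q)}(b)=\frac{q\Phi'(q)}{\Phi(q)}e^{b\Phi(q)}\big(1+O(e^{-bq})\big),\qquad m_k(q)=\Phi(q)^k\big(1+O(e^{-bq})\big),\quad k=1,2. \tag{3.14}$$
Write $\simeq$ for equality up to $O(e^{-\varepsilon q})$ for some $\varepsilon>0$, and put $\Psi=\Phi-\lambda$. Then
$$\Psi-\tilde\Psi\simeq R_1,\qquad\Psi^2-\tilde\Psi^2\simeq R_2,\qquad R_1(\infty)=0 .$$

Suppose that $R_1\not\equiv0$. Then $\Psi+\tilde\Psi\simeq R_2/R_1$, so each of $\Phi$ and $\tilde\Phi$ is $\simeq$ a rational function. The same holds for $\Phi'$ and $\tilde\Phi'$, by Landau's inequality $\|g'\|_\infty^2\le4\|g\|_\infty\|g''\|_\infty$ on the half-lines $[q,\infty)$. Since $Z^{(q)}(b)/\tilde Z^{(q)}(b)$ is rational, (3.14) now gives $e^{bR_1}\simeq R_3$ for some rational $R_3$. Both sides are meromorphic at infinity, so $e^{bR_1}=R_3$. Then $R_1$ has no poles, and $R_1\equiv R_1(\infty)=0$. This is a contradiction.

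Hence $R_1\equiv0$. As $m_1(0)=\tilde m_1(0)=0$, we get $\lambda=\tilde\lambda$ and $m_1=\tilde m_1$. By (3.14), $\Phi-\tilde\Phi=O(qe^{-bq})$. So $\phi(z)-\tilde\phi(z)=O(ze^{-bz})$, and (T) gives $F=\tilde F$ on $[0,b]$.

∘ **Step 4: extending the agreement.** Let $x_0\ge b$ be the supremum of those $x$ for which $F=\tilde F$ on $[0,x]$. We show that $x_0\ge\min(K,\tilde K)$. We may assume that $x_0<\infty$, and we put $h=\min(a,\tilde a,x_0)$.

Give the queues the same arrival times. Couple the job sizes so that they are either equal or both larger than $x_0$. Measure each workload relative to its own target level. During the first cycle the two paths can separate in only two ways.

* One path reaches its lower barrier. This takes time at least $\min(a,\tilde a)$.
* A job larger than $x_0$ arrives and fails to fill both buffers. It then arrives at a depth $x>x_0-b\geq0$ below the target, and so at a time at least $x$. It leaves both paths at height at least $x_0-x$. Both cycles therefore last at least $x_0$.

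So the two cycles coincide unless both last at least $h$. This gives $|L(p,q)-\tilde L(p,q)|\le e^{-hp}$ for $q\ge p$.

Rationality carries this bound from large $q$ down to $q=1$. For $p\ge1$, write $\sigma_p-1=P_1/P_2$ in lowest terms. For $\operatorname{Re}q\ge0$ we have $|\tilde L(p,q)|\le\tilde L(1,0)<1$. So all zeros of $P_2$ lie in the left half-plane, which implies that $|P_2(q)|\le q^d|P_2(1)|$ for $q\ge1$. After rescaling by $p$, the equivalence of norms on polynomials of degree at most $d$ gives
$$|P_1(1)|\le C\max_{[p,2p]}|P_1|\le C'e^{-hp}\max_{[p,2p]}|P_2|\le C'(2p)^de^{-hp}|P_2(1)|,$$
with constants independent of $p$. Thus $L(p,1)-\tilde L(p,1)=O(p^de^{-hp})$.

We know that $Z^{(1)}=\tilde Z^{(1)}$ on $[0,b]$, and that $\Phi(p)-\tilde\Phi(p)=O(e^{-x_0p})$. So (3.13) yields $J_1(z)-\tilde J_1(z)=O(z^de^{-hz})$. By (T), $Z^{(1)}=\tilde Z^{(1)}$ on $[0,b+h]$.

Equation (3.10) for $Z^{(1)}$ reads $W^{(1)}=Z^{(1)}+\lambda\bar F*W^{(1)}$. Hence $(F-\tilde F)*W^{(1)}=0$ on $[0,b+h]$. Differentiating, and using $W^{(1)}(0)=1$ and Gronwall's inequality, we get $F=\tilde F$ there. So $x_0\ge b+h$. This rules out $h=x_0$, and therefore
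$$x_0\ge b+\min(a,\tilde a)=\min(K,\tilde K).$$

∘ **Step 5: the target level.** Suppose that $a<\tilde a$. Then $F=\tilde F$ on $[0,K]$, so both queues may be fed with the same jobs, drawn from $\tilde F$. Since $b=\tilde b$, monotonicity gives $Q-a\ge\tilde Q-\tilde a$. Hence $1_{\{Q\le a\}}\le1_{\{\tilde Q\le\tilde a\}}$ at all times.

The pair regenerates when both queues become empty, and these cycles have finite mean. Since $F(K)>0$, with positive probability a cycle begins with suitably spaced jobs that bring $Q$ into $(a,K)$ without overflow, followed by a gap of length $K$. In such a cycle $\tilde Q=Q$, and both spend positive time in $(a,\tilde a)$. The renewal reward theorem gives $\kappa_1<\tilde\kappa_1$, a contradiction. By symmetry $a=\tilde a$, which completes the proof. ∎

## 4 Finitely many cumulants

Both theorems use the whole sequence of cumulants. If the number of phases is bounded, an initial segment suffices, and its length does not depend on the other parameters. Hilbert's basis theorem has been used in a similar way for moments in [2].

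**Theorem 4.1.** *For each $n$ there is an integer $N(n)$ with the following property. If two fluid queues with at most $n$ ON phases share $\kappa_1,\dots,\kappa_{N(n)}$, then they share all long-run cumulants. If they also satisfy Assumption F, the conclusions of Theorem 3.1 hold.*

*Proof.* Put $\Theta(p,q)=e_1^{\mathsf T}\mathbf N(p)e^{a\mathbf N(p)}u(q)$. Step 1 of the proof of Theorem 3.1 did not use Assumption F. It shows that, near the origin, $\Theta$ is $1-L$ times a zero-free function. In particular $g=(\partial_p+\partial_q)\Theta(0,0)\ne0$. By implicit differentiation of (2.1), each $\kappa_m$ is a universal polynomial in $1/g$ and the Taylor coefficients of $\Theta$ at the origin.

Divide the queues into finitely many classes, according to the number of phases and the multiplicities of the distinct eigenvalues $\rho_j$ of $\mathbf N(0)$. Differentiate
$$e^{a\mathbf N(p)}=\frac1{2\pi i}\oint e^{az}\big(zI-\mathbf N(p)\big)^{-1}dz$$
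at $p=0$ and evaluate the residues. Do the same for $e^{b\mathbf N(q)}$. Within a class, every Taylor coefficient of $\Theta$ is then a fixed polynomial in one finite list of quantities. The list consists of the entries of $\mathcal Q$, $\mathbf R^{-1}$ and $\mathbf T^{-1}$, together with
$$a,\quad b,\quad\rho_j,\quad e^{a\rho_j},\quad e^{b\rho_j},\quad(\rho_j-\rho_k)^{-1}\ \ (j\ne k).$$
Add $1/g$ to the list.

For each pair of classes, all the differences $\kappa_m-\tilde\kappa_m$ are therefore fixed polynomials in finitely many variables. By Hilbert's basis theorem, finitely many of them generate the ideal of all of them. Let $N(n)$ be the largest index needed over all pairs of classes. ∎

**Remark.** Necessarily $N(n)\ge2n+3$. Consider queues with a constant ON rate whose ON-time is a mixture of $n$ distinct exponential distributions. They form an open family with $2n+3$ parameters. On this family the map to $(\kappa_1,\dots,\kappa_{N(n)})$ is continuous, and by Theorems 3.1 and 4.1 it is injective. Invariance of domain gives the bound.

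These are uniqueness results. They do not give a stable reconstruction from noisy cumulants, and the proof of Theorem 4.1 gives no explicit upper bound on $N(n)$. We do not know whether Theorem 3.1(i) holds without Assumption F, or whether Theorem 3.2 holds for service distributions without a density.
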